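# A Sharp Limit on Batch Reuse in PPO with Learned Critics and Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-Clip takes $K$ steps of size $\eta$ on each batch of $B$ rollouts and relies on a clipping range $\delta$ to make this reuse safe. Existing finite-batch stationarity bounds lose their content when $K\eta$ is of order $\delta$, which is where clipping starts to act. We ask how long a batch can really be reused, and whether the errors from overfitting successive batches average out. For small inner steps, we show that the worst-case long-run gradient norm on one-step problems is
$$\Theta\big(\min\{1,\;K\eta/(\delta B)\}\big)$$
whenever this quantity exceeds a constant multiple of $\max\{B^{-1/2},\delta\}$. The upper bound has no dependence on the actor dimension or the number of trajectories. It extends to finite-horizon MDPs with GAE recomputed from a critic trained on the same batch. The lower bound uses a bandit with deterministic rewards, in which clipping turns sampling noise into a drift that has the same sign in every epoch. Consequently, shrinking the clipping range can raise the error from $O(B^{-1/2})$ to a constant. In a logistic example with $\delta=0.2$ and exact values, reuse lowers the return from $0.79$ to $0.21$.

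## 1 Introduction

Proximal Policy Optimization with clipping (PPO-Clip) trains an actor and a critic for many steps on each batch of rollouts (Schulman et al., 2017). A sample stops contributing to the actor update once its likelihood ratio has moved by $\delta$ in the favourable direction. This suggests that surplus steps are harmless, and that a smaller $\delta$ makes them safer still.

**Existing Gap.** Su et al. (2026) analyse this process with a learned critic. Their error floor contains a batch term $S_{\rm traj}/B$, where $S_{\rm traj}$ counts trajectories, and a clipping term $\kappa/\delta^2$, where $\kappa$ is a KL budget. Under their certificate $\kappa=O(K^2\eta^2)$, the clipping term has order $\Lambda^2$, where
$$\Lambda:=K\eta/\delta$$
is what we call the *reuse index*. They derive a trade-off between $K$ and $B$, and they note that it optimizes only an upper bound. They also leave undecided how the actual bias depends on $\delta$. Other finite-batch analyses are likewise informative only for $\Lambda=O(1)$ (Section 4). We ask:

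> *How large can $\Lambda$ be before PPO-Clip stops finding stationary points, when it may draw unlimited fresh batches of size $B$?*

**Technical Challenges.** First, for large $\Lambda$ the clipped direction can be far from the policy gradient, so it cannot be treated as a slightly biased gradient. Second, the labels change as the critic fits the batch. Third, overfitting one batch does not imply a floor, because independent errors may cancel. A lower bound needs an error that keeps its sign at every parameter the algorithm can visit.

**Contributions and Results.**

**1. A guarantee under heavy reuse.** Theorem 1 shows that the relevant quantity is $\Lambda/B$. For bounded $K\eta$ (and $H=1$, or $K\eta$ small), the gradient norm stays $O(B^{-1/2})$ up to $\Lambda\asymp\sqrt B$ and tends to zero for all $\Lambda=o(B)$.

**2. A matching lower bound.** Theorem 2 shows that the order $\Lambda/B$ is attained, from every initialization and over arbitrarily many epochs. To our knowledge this is the first lower bound for PPO-Clip that matches an upper bound jointly in $K\eta$, $\delta$ and $B$.

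**3. Clipping causes the failure.** On the same instance and with the same $K,\eta,B$, widening or removing the clip restores accuracy (Corollary 3). Proposition 4 shows a large loss of return at the same threshold, for a logistic policy and $\delta=0.2$.

**Scope and limitations.** We study plain gradient steps without early stopping. The matching bounds need inner steps small enough that the batch dominates the optimization noise. In particular they need $K\gtrsim B^2$, which we have not tried to optimize. When $\Lambda/B$ is below $\max\{B^{-1/2},\delta\}$ we prove only the upper bound. The constants in Theorem 2 are large, and the results describe worst cases.

## 2 Preliminaries and Problem Formulation

### 2.1 Finite-Horizon Episodic Setting

The MDP has finite state and action sets, horizon $H$, discount $\gamma\in(0,1]$, rewards in $[-1,1]$ and terminal value zero. States include the time. Write $R_h$ for the return from time $h$ and $J(\theta)=H^{-1}\mathbb E_\theta R_0$.

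### 2.2 Finite-Batch Actor–Critic Protocol

We use the protocol of Su et al. (2026). Epoch $n$ starts at $\bar\theta=\theta^{(n)}$, draws $B$ independent trajectories from $\pi_{\bar\theta}$, and performs $K$ joint updates. Each update uses either the full batch or a minibatch of trajectory–time pairs drawn uniformly with replacement.

Let $r=\pi_\theta(a_h\mid s_h)/\pi_{\bar\theta}(a_h\mid s_h)$, and let $\widehat A$ be raw GAE computed from the current critic, with any $\lambda\in[0,1]$. The actor takes an ascent step of size $\eta$ on the minibatch average of
$$\gamma^h\min\{\widehat A\,(r-1),\ \delta|\widehat A|\}. \tag{1}$$
This is the usual clipped surrogate minus its value at $r=1$. Labels are detached, and ties select the unclipped branch. We allow $\delta\in(0,1)$ and write $\delta=\infty$ for no clipping.

The critic takes a descent step of size $\beta$ on $(V_w(s_h)-R_h)^2$. We also allow *exact values*, meaning that $V^{\pi_{\bar\theta}}$ is used throughout the epoch.

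### 2.3 Objective of the Analysis and Assumptions

We study
$$\mathcal G_N:=\frac1N\sum_{n<N}\mathbb E\|\nabla J(\theta^{(n)})\|.$$

**Assumption 1 (Smoothness and coverage).** The policy is $C^2$ and positive. For all $\theta,\bar\theta,s,a$, both $\|\nabla\pi_\theta(a\mid s)\|$ and $\|\nabla^2\pi_\theta(a\mid s)\|$ are at most $G\pi_{\bar\theta}(a\mid s)$.

**Assumption 2 (Critic regularity).** Either values are exact, or $V_w(s)=\langle\varphi(s),w\rangle$ with $\|\varphi\|\le1$ and the following hold.

- Every $V^{\pi_\theta}$ equals some $V_{w^\star(\theta)}$.
- $H^{-1}\sum_h\mathbb E_\theta\varphi(s_h)\varphi(s_h)^\top\succeq\mu I$ for every $\theta$, where $\mu>0$.
- The critic iterates and $w^\star(\theta)$ have norm at most $w_{\max}$.

**Assumption 3 (Used only for long epochs).** For every $\bar\theta,s,a$ there is a matrix $M$ with $\|M\|_F\le G$ such that
$$|\pi_\theta(a\mid s)-\pi_{\theta'}(a\mid s)|\le\pi_{\bar\theta}(a\mid s)\,\|M(\theta-\theta')\|\quad\text{for all }\theta,\theta'.$$

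If each action probability depends on at most $k$ linear forms of $\theta$, then Assumption 3 follows from Assumption 1 with $G\sqrt k$ in place of $G$.

The constants $c,C>0$ may change from line to line and depend only on $H,G,\mu,w_{\max}$. Put
$$\tau:=K\eta,\qquad \nu:=\sqrt\eta+K^{-1/2}+\beta+\frac1{\beta K},$$
omitting the last two terms for exact values. At fixed $\tau$, the choice $\beta=K^{-1/2}$ gives $\nu\to0$ as $K\to\infty$.

Let $\kappa$ be the expected state-averaged divergence $\mathrm{KL}(\pi_{\theta^{(n)}}\|\pi_{\theta^{(n+1)}})$, with states drawn under $\theta^{(n)}$, averaged over $n<N$. No KL budget is imposed.

## 3 Main Results

The proofs are in Appendices A–D.

### 3.1 Convergence of PPO-Clip under Heavy Reuse

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2 there are constants $\eta_0,\tau_0>0$ such that, for $\eta\le\eta_0$,
$$\mathcal G_N\le C\left(\sqrt{\frac{\mathcal E}{\min\{\tau,1\}}}+\frac{\mathcal E}{\delta}\right)$$
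in each of the following cases:

(a) $\tau\le\tau_0$ and $\mathcal E=N^{-1}+\tau(B^{-1}+\nu)$;

(b) Assumption 3 holds, $\tau$ is arbitrary, and $\mathcal E=N^{-1}+\tau(B^{-1}+\nu)+(H-1)\kappa$.

**Reading the guarantee.** In case (a), with $\nu\le1/B$ and $N\to\infty$, the bound is $C(B^{-1/2}+\Lambda/B)$. It contains no trajectory count, actor dimension, KL term or coupling condition. In case (b), the KL term accounts for the change of state distribution and vanishes for contextual bandits.

### 3.2 Sharpness of the Reuse Limit

Let $\varrho:=\min\{1,\Lambda/B\}$.

**Theorem 2 (Lower bound).** There are absolute constants $c,C_0>0$ with the following property. Suppose
$$\varrho\ge C_0\max\{B^{-1/2},\delta\},\qquad \nu\le\frac1{C_0\max\{B,\Lambda\}},\qquad \Lambda\le e^{B/C_0}. \tag{2}$$
Then there is a single-state bandit with deterministic rewards $\pm1$, depending only on $B$ and $\varrho$, that satisfies Assumptions 1–3 with $G=2$ and $\mu=w_{\max}=1$, and on which
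$$\mathcal G_N\ge c\,\varrho\qquad\text{for every initialization and every }N\ge1/\delta.$$
This holds with a learned tabular critic and with exact values.

In this bandit $J$ is a positive multiple of $\sin\theta_0$, where $\theta_0$ is one coordinate of $\theta$. In every epoch, with conditional probability at least $0.99$, that coordinate decreases by at least $50\delta$, whatever the sign of $\partial J/\partial\theta_0$.

**Corollary 3 (The reuse law).** Fix $G\ge2$, $\mu\le1$ and $w_{\max}\ge1$, and take $C_0$ large enough.

(i) Under (2), the supremum of $\limsup_N\mathcal G_N$ over one-step problems satisfying Assumptions 1–3 is $\Theta(\min\{1,K\eta/(\delta B)\})$.

(ii) Let $K\eta=1$, $B\ge C_0^2$ and $\nu\le1/(C_0B)$. There is one bandit on which $\limsup_N\mathcal G_N\le CB^{-1/2}$ for every $\delta\ge B^{-1/2}$, including $\delta=\infty$, while $\liminf_N\mathcal G_N\ge c$ for $\delta=1/B$.

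**Why the errors do not average out.** The following heuristic guides the proof. Split the arms into $d$ groups, each with a private parameter, and let all groups share $\theta_0$. Private parameter $j$ does not affect $J$, but it has an empirical gradient $\xi_j$ of size $(dB)^{-1/2}$. It follows that gradient until a sample is clipped.

Suppose that the samples it affects most are also raised by $\theta_0$. After a shared displacement $u_0$, the private parameter has room $\delta-u_0$. Fitting noise therefore earns
$$(\delta-u_0)\sum_j|\xi_j|\approx(\delta-u_0)\sqrt{d/B}.$$
Because of the absolute values, every batch rewards lowering $\theta_0$ to make more room. Using the room takes time $\delta\sqrt{dB}$, so time $K\eta$ suffices for $d\approx\Lambda^2/B$. The resulting force on $\theta_0$ is $\Lambda/B$.

The instance has $S_{\rm traj}\asymp d$, so actual iterates attain a squared floor of order $S_{\rm traj}/B$. It also has $H=1$, where the coupling coefficient of Su et al. is zero.

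### 3.3 Loss of Return with a Logistic Policy

The policy in Theorem 2 is periodic, which lets the drift last forever. A large loss of return also occurs for a more familiar policy.

Let $\varsigma(t)=0.01+0.98/(1+e^{-t})$. Context $0$ has probability $0.01$, and contexts $1,\dots,d$ share the remaining probability equally. In each context one action earns $1$ and the other earns $0$. The rewarded action has probability $\varsigma(-\theta_0)$ in context $0$ and $\varsigma(\theta_0+\theta_j)$ in context $j\ge1$. Start from $\varsigma(\theta_0)=0.8$ and $\theta_j=0$, where $J=0.794$.

**Proposition 4.** There is an absolute constant $C$ for which the following holds. Use exact values and full-batch inner steps, with $\eta\le\delta\le0.2$, $B\ge C\log(1/\delta)$ and $K\eta\ge C\delta B$. For all sufficiently large $d$, with probability at least $0.98$, some $n\le C/\delta$ has $J(\theta^{(n)})\le0.21$.

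This statement concerns the first $O(1/\delta)$ epochs and does not exclude later recovery.

**Practical implications.** In the worst case, the clipping range and the amount of reuse must be tuned together. Halving $\delta$ has the same effect on the floor as doubling $K$ or halving $B$. A schedule that shrinks $\delta$ at fixed $K\eta$ and $B$ moves toward the failure threshold.

## 4 Related Work

**Theory of PPO and clipping.** Table 1 lists the closest finite-batch results. They use different algorithms or criteria, so the table compares only the amount of reuse they cover.

| Work | Actor update | Critic treatment | Dependence on reuse |
|---|---|---|---|
| Döring et al. (2026) | Symmetric clipping, reshuffling | Bounded bias assumed | Floor contains a positive power of $\Lambda$ |
| Su et al. (2026) | PPO-Clip | Learned on the batch | Floor contains $\kappa/\delta^2$, certified as $O(\Lambda^2)$ |
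| Dai et al. (2026) | Regularized tabular PPO-Clip | Frozen within an epoch | Explicit stepsizes have $\Lambda=O(1)$ |
| This paper | PPO-Clip | Learned on the batch, or exact | Floor $\Theta(\min\{1,\Lambda/B\})$ under (2) |

*Table 1: Finite-batch analyses of clipped policy updates, in our notation.*

Schulman et al. (2017) designed the clipped surrogate to lie below the unclipped one, and our upper bound rests on this property. Huang et al. (2024) interpret it as a hinge loss. In their scheme the clipping range affects only a constant in the rate. From Su et al. (2026) we take the protocol and the observation that clipping replaces a label by its positive or negative part.

**Generalization of gradient methods.** The quantity $K\eta/B$ is familiar from stability bounds (Hardt et al., 2016) and from overfitting lower bounds for gradient descent (Amir et al., 2021). Those results concern a single sample. Theorem 2 concerns a bias that survives unlimited fresh samples.

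Our proofs use the Moreau envelope as in Davis and Drusvyatskiy (2019) and an offset empirical process in the spirit of Liang et al. (2015). Private features that memorize examples and mislead a shared weight appear in Sagawa et al. (2020). The periodic instance was suggested by Brownian ratchets (Reimann, 2002).

## 5 Concluding Discussion

In the worst case, PPO-Clip tolerates reuse up to $K\eta\asymp\delta B$, a factor $B$ beyond the point where clipping can first act. At that scale, clipping couples the shared parameters to the fitting of batch noise, and fresh batches do not remove the resulting drift. The exact floor outside (2), and the corresponding law for adaptive optimizers, remain open.

## Appendix Contents and Proof Guide

Appendix A analyses one inner loop. Appendix B proves Theorem 1, using Lemma 6. Appendix C proves Theorem 2, using Lemma 5. Appendix D proves Corollary 3 and Proposition 4.

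## A Useful Lemmas

Fix an epoch and condition on its batch. Let $x_k$ be the actor's displacement from $\bar\theta$ after $k$ steps, so that $x_0=0$ and $x_{k+1}=x_k+\eta g_k$.

Choose a bounded *reference* value function $V^\circ$, which may depend on the batch. Let $F(u)$ be the batch average of (1) at $\bar\theta+u$, with labels computed from $V^\circ$. Let $U(u)$ be its unclipped version. Then $F\le U$ and $F(0)=0$.

Let $A$ bound all labels, and put $Q=AG$. Assumption 1 makes $J$ smooth. Choose $L\ge\max\{1,Q\}$ at least as large as its smoothness constant. Then $F$ is $Q$-Lipschitz and $\|g_k\|\le Q$.

Let $p(u)$ be the full-batch direction with the reference labels. Each sample contributes the gradient of an active $L$-smooth branch of a minimum. Hence
$$F(v)\le F(u)+\langle p(u),v-u\rangle+\tfrac L2\|v-u\|^2. \tag{3}$$

The sample direction is $\gamma^h\nabla r$ times $\widehat A$, $\max\{\widehat A,0\}$ or $\min\{\widehat A,0\}$, and the choice depends only on $r$. GAE is $2$-Lipschitz in the value function for the supremum norm. Therefore
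$$\mathbb E_kg_k=p(x_k)+e_k,\qquad \|e_k\|\le2G\|V_{w_k}-V^\circ\|_\infty, \tag{4}$$
where $\mathbb E_k$ conditions on the history before step $k$.

**Lemma 5 (The surrogate barely decreases).** Consider $m$ consecutive steps, relabelled $x_0,\dots,x_m$, with $\eta\sqrt m\le1/(2L)$. Then
$$\mathbb E\max_{k\le l\le m}\big(F(x_k)-F(x_l)\big)\le\zeta:=9Q^2\eta\sqrt m+\eta\sum_{k<m}\mathbb E\|e_k\|^2.$$

*Proof.* Put $\ell=\eta\sqrt m$ and $F_\ell(x)=\max_y\{F(y)-\|y-x\|^2/(2\ell)\}$. Then $F\le F_\ell\le F+\ell Q^2/2$.

Let $x_k+z_k$ attain the maximum at $x_k$. Since $F(x_k+z_k)-F(x_k)\ge\|z_k\|^2/(2\ell)$, we have $\|z_k\|\le2\ell Q$. By (3), we also have $\langle p(x_k),z_k\rangle\ge\|z_k\|^2/(4\ell)$. Thus $\mathbb E_k\langle g_k,z_k\rangle\ge-\ell\|e_k\|^2$.

Using $x_k+z_k$ as a candidate at $x_{k+1}$ gives
$$F_\ell(x_{k+1})\ge F_\ell(x_k)+\frac\eta\ell\langle g_k,z_k\rangle-\frac{\eta^2Q^2}{2\ell}.$$
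The centred middle terms are martingale differences of variance at most $4\eta^2Q^4$. By Doob's inequality, the expected largest decrease of their partial sums is at most $8Q^2\ell$. The last terms sum to $Q^2\ell/2$, and passing from $F_\ell$ to $F$ costs another $Q^2\ell/2$. ∎

**Lemma 6 (Displacement and progress).** Let $\eta\le1/(2L)$, and put
$$m_0=\min\{K,\lfloor1/(2L\eta)\rfloor\},\qquad t_0=\eta m_0,\qquad \bar\zeta=\frac{18Q^2\tau}{\sqrt{m_0}}+\eta\sum_{k<K}\mathbb E\|e_k\|^2.$$
Then, for every $v$,
$$\mathbb EF(x_K)\ge\frac{\mathbb E\|x_K\|^2}{10\tau}-4\bar\zeta,\qquad \mathbb EF(x_K)\ge F(v)-\frac{3\|v\|^2}{t_0}-4\bar\zeta. \tag{5}$$

*Proof.* **Step 1: one block.** Take $m\le m_0$ consecutive steps, relabelled as before, and put $t=\eta m$. Let $v$ be determined at the start of the block. By (3), (4) and Young's inequality,
$$\mathbb E\|x_{k+1}-v\|^2\le b\,\mathbb E\|x_k-v\|^2+2\eta\,\mathbb E[F(x_k)-F(v)]+\eta t\,\mathbb E\|e_k\|^2+\eta^2Q^2,$$
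where $b=1+\eta L+1/m$ satisfies $b^m\le e^{3/2}<5$.

Lemma 5 gives $\mathbb EF(x_k)\le\mathbb EF(x_m)+\zeta$. Unrolling the recursion, with $S=\sum_{k<m}b^k\in[m,5m]$, yields
$$\mathbb E\|x_m-v\|^2\le5\,\mathbb E\|x_0-v\|^2+2\eta S\big(\mathbb E[F(x_m)-F(v)]+\zeta\big)+5t\zeta.$$
Dividing by $2\eta S\in[2t,10t]$, we obtain
$$\mathbb E[F(x_m)-F(v)]\ge\frac{\mathbb E\|x_m-v\|^2}{10t}-\frac{3\,\mathbb E\|x_0-v\|^2}{t}-4\zeta. \tag{6}$$

**Step 2: sum over blocks.** Split the epoch into blocks of $m_0$ steps, the last possibly shorter. There are at most $2K/m_0$ blocks, so their errors $\zeta$ sum to at most $\bar\zeta$.

Apply (6) to each block with $v$ equal to its starting point. Summing and using Cauchy–Schwarz gives the first inequality. For the second, use the given $v$ in the first block instead, and discard the nonnegative terms. ∎

## B Proof of the Upper Bound

*Proof of Theorem 1.* Take $\eta_0=1/(2L)$ and $\tau_0=1/(40L)$. Condition on the history before an epoch. Expectations now include the batch.

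Choose $V^\circ=V^{\pi_{\bar\theta}}$. Write $\bar U(u)=\mathbb EU(u)$ for fixed $u$, and $\Delta J(u)=J(\bar\theta+u)-J(\bar\theta)$. Given $(s_h,a_h)$, GAE with exact values has the true advantage as its mean. Hence $\nabla\bar U(0)=\nabla J(\bar\theta)$.

**Step 1: critic error.** With exact values, $e_k=0$. Otherwise the population critic gradient is $2\Sigma(w-w^\star(\bar\theta))$ with $\Sigma\succeq\mu I$. Uniformly over $\|w\|\le w_{\max}$, the batch gradient differs from it by at most
$$D=2w_{\max}\|\widehat\Sigma-\Sigma\|_F+2\|\widehat y-\mathbb E\widehat y\|,$$
where $\widehat\Sigma$ and $\widehat y$ are the batch averages of $\varphi\varphi^\top$ and $R_h\varphi$. Independence of the trajectories gives $\mathbb ED^2\le C/B$.

For $\Delta_k=\|w_k-w^\star(\bar\theta)\|^2$, Young's inequality gives
$$\mathbb E\Delta_{k+1}\le(1-3\mu\beta)\,\mathbb E\Delta_k+\beta\,\mathbb ED^2/\mu+C\beta^2.$$
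Summing yields $K^{-1}\sum_k\mathbb E\Delta_k\le C(B^{-1}+\nu)$. Also $m_0^{-1/2}\le K^{-1/2}+2\sqrt{L\eta}$. By (4), we conclude that $\mathbb E\bar\zeta\le C\tau(B^{-1}+\nu)$.

**Step 2: from the surrogate to the return.** We claim that
$$\mathbb E[U(x_K)-\Delta J(x_K)]\le\frac{\mathbb E\|x_K\|^2}{20\tau}+\frac{C\tau}B+C(H-1)\kappa_n, \tag{7}$$
where $\kappa_n$ is this epoch's expected KL. The last term is absent in case (a).

*Case (a).* Put $\xi=\nabla U(0)-\nabla J(\bar\theta)$. For every $u$, smoothness and $L\le1/(40\tau)$ give
$$U(u)-\Delta J(u)\le\langle\xi,u\rangle+L\|u\|^2\le\frac{\|u\|^2}{20\tau}+10\tau\|\xi\|^2.$$
Since $\mathbb E\|\xi\|^2\le Q^2/B$, this proves (7).

*Case (b).* Write $U=B^{-1}\sum_iU^i$, with one term per trajectory. Stacking the matrices of Assumption 3 along trajectory $i$, scaled by $A/\sqrt H$, gives $|U^i(u)-U^i(v)|\le\|M_i(u-v)\|$ with $\|M_i\|_F\le Q$.

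We use the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). If two Gaussian vectors have equal means and $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\max X\le\mathbb E\max Y$. This extends to separable processes by monotone convergence.

Let $\mathsf g_i$ and $\mathbf g_i$ be independent standard Gaussian scalars and vectors. Symmetrize, replace the random signs by Gaussians using Jensen's inequality, and apply Sudakov–Fernique given the batch:
$$\begin{aligned}\mathbb E\sup_u\Big[U(u)-\bar U(u)-\frac{\|u\|^2}{20\tau}\Big]&\le\mathbb E\sup_u\Big[\frac{\sqrt{2\pi}}B\sum_i\mathsf g_iU^i(u)-\frac{\|u\|^2}{20\tau}\Big]\\&\le\mathbb E\sup_u\Big[\frac{\sqrt{2\pi}}B\sum_i\langle\mathbf g_i,M_iu\rangle-\frac{\|u\|^2}{20\tau}\Big]\le\frac{10\pi Q^2\tau}B.\end{aligned}$$

It remains to compare $\bar U$ with $\Delta J$. Put $\theta=\bar\theta+u$ and $f(s)=\sum_a(\pi_\theta-\pi_{\bar\theta})(a\mid s)A^{\pi_{\bar\theta}}(s,a)$. By the performance-difference identity, $\Delta J(u)=H^{-1}\sum_h\gamma^h\mathbb E_\theta f(s_h)$. The quantity $\bar U(u)$ is the same expression with $\mathbb E_{\bar\theta}$. They agree if $H=1$.

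In general, let $\bar P,P$ be the two laws of the state–action sequence. Put $\mathcal K=\mathrm{KL}(\bar P\|P)$, which is $H$ times the state-averaged KL. We have $|f|\le2A$, and Pinsker's inequality gives $\mathbb E_{\bar\theta}f(s_h)^2\le2A^2\mathcal K$. Moreover,
$$|P-\bar P|\le2\sqrt{\bar P}\,\big|\sqrt P-\sqrt{\bar P}\big|+\big(\sqrt P-\sqrt{\bar P}\big)^2,\qquad \sum\big(\sqrt P-\sqrt{\bar P}\big)^2\le\mathcal K.$$
Cauchy–Schwarz gives $|\bar U(u)-\Delta J(u)|\le5A\mathcal K$, which proves (7).

**Step 3: a comparison point where nothing is clipped.** Put $y=\|\nabla J(\bar\theta)\|$. Let $v$ point along $\nabla J(\bar\theta)$, with length $\min\{t_0y/8,\delta/G\}$. At $v$ all ratios satisfy $|r-1|\le\delta$, so $F(v)=U(v)$. Since $Lt_0\le1/2$,
$$\mathbb EF(v)-3\|v\|^2/t_0\ge y\|v\|-4\|v\|^2/t_0\ge c\,\Psi(y),\qquad \Psi(y):=y\min\{t_0y,\delta\}.$$

**Step 4: telescope.** Average the two inequalities in (5), use $F\le U$, and apply (7). The terms in $\|x_K\|^2$ cancel, leaving
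$$\mathbb E\,\Delta J(x_K)\ge c\,\Psi(y)-C\tau(B^{-1}+\nu)-C(H-1)\kappa_n,$$
again without the last term in case (a). Since $|J|\le1$, summing over epochs gives $N^{-1}\sum_n\mathbb E\Psi(\|\nabla J(\theta^{(n)})\|)\le C\mathcal E$.

Finally, $y\le\sqrt{\Psi(y)/t_0}+\Psi(y)/\delta$ and $t_0\ge\min\{\tau,1/(4L)\}$. Jensen's inequality completes the proof. ∎

## C Proof of the Lower Bound

We use a small absolute constant $\vartheta$. Until the last step, $c$ and $C$ are absolute and independent of $\vartheta$. We choose $\vartheta$ sufficiently small, and then $C_0$ sufficiently large in terms of $\vartheta$.

### C.1 The instance

Put
$$d=\lfloor\vartheta^2\varrho^2B\rfloor,\qquad \varepsilon=\sqrt{d/B},\qquad \tau_*=\frac{\delta d}{\vartheta\varepsilon}.$$
Conditions (2) imply
$$\vartheta\varrho/2\le\varepsilon\le\vartheta\varrho\le\vartheta,\qquad \max\{B^{-1/2},\delta\}\le\vartheta\varepsilon,\qquad \tau_*\le\min\{\tau,d\},\qquad \eta\le\tau\nu\le\vartheta\delta\varepsilon. \tag{8}$$
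For the last two, note that $\tau\ge\delta\varrho B\ge\delta\varepsilon B/\vartheta=\tau_*$ and $\tau\nu\le\delta\varrho/C_0$.

Let $\alpha=1/100$, let $\Phi$ be the $100$ multiples of $2\pi/100$ modulo $2\pi$, and define
$$f(x,y)=\sin x+\alpha\,\frac{1+\cos x}2\,\sin y.$$
The parameter is $\theta=(\theta_0,\dots,\theta_d)$. A *cell* is a triple $z=(j,\phi,\psi)$ in $\mathcal Z=\{1,\dots,d\}\times\Phi^2$. *Group* $\mathcal Z_j$ consists of the cells with first entry $j$. The arms are the pairs $(z,a)$ with $a=\pm1$, and arm $(z,a)$ pays $a$. Set
$$f_z(\theta)=f(\theta_0+\phi,\theta_j+\psi),\qquad q_z(\theta)=\alpha\big(f_z(\theta)+\vartheta\varepsilon\sin\theta_0\big),\qquad \pi_\theta(z,a)=\frac{1+aq_z(\theta)}{2|\mathcal Z|}.$$
The functions $f_z$ sum to zero over each group, so
$$J(\theta)=\alpha\vartheta\varepsilon\sin\theta_0.$$

We have $|q_z|\le0.011$, and each $q_z$ depends on two coordinates. The critic is a single number $w\in[-1,1]$, and its updates are convex combinations of $w$ and rewards. Thus Assumptions 1–3 hold with the stated constants.

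Fix an epoch with arbitrary starting parameters. Take the reference value $\widehat w$ to be the batch mean reward, or $J(\bar\theta)$ for exact values. Define
$$\delta'=\delta/\alpha,\qquad \Delta_z(u)=f_z(\bar\theta+u)-f_z(\bar\theta),\qquad W_{z,a}=\frac{\#\{\text{draws of }(z,a)\}}{B(1+aq_z(\bar\theta))},$$
$$\widetilde F_j(u)=\sum_{z\in\mathcal Z_j,\,a}(1-a\widehat w)\,W_{z,a}\min\{\Delta_z(u),\ \delta'(1+aq_z(\bar\theta))\}.$$
These functions and $F$ are $2\pi$-periodic in each coordinate. Call $u$ *reduced* if it lies in $[-\pi,\pi]^{d+1}$. Substituting the labels $a-\widehat w$ into (1) gives
$$\Big|F(u)-\alpha\sum_j\widetilde F_j(u)\Big|\le C\vartheta\varepsilon|u_0|. \tag{9}$$

### C.2 Geometry of the clipping region

Put
$$D_j(u)=\max_{z\in\mathcal Z_j}\Delta_z(u),\qquad \omega_j(u)=\max\{u_0+\alpha|u_j|,\,-u_0\}.$$
Note that $|u_0|\le\omega_j$ and $\alpha|u_j|\le2\omega_j$.

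**Lemma 7.** For every $\bar\theta$ and every reduced $u$,
$$|u_0|+|u_j|\le CD_j(u),\qquad |D_j(u)-\omega_j(u)|\le0.01\,\omega_j(u)+C(u_0^2+u_j^2).$$

*Proof.* As a function on $\Phi^2$, $\Delta_z(u)$ has mean zero, so its mean absolute value is at most $2D_j$. Its Fourier coefficients at $e^{i\phi}$ and $e^{i\psi}$ have moduli $|\sin(u_0/2)|$ and $\frac\alpha2|\sin(u_j/2)|$. This proves the first claim.

For the second, the linear part of $\Delta_z$ at $(x,y)=(\bar\theta_0+\phi,\bar\theta_j+\psi)$ is
$$u_0\cos x+\alpha u_j\frac{1+\cos x}2\cos y-\frac\alpha2u_0\sin x\sin y.$$
The last term has absolute value at most $0.005\,\omega_j$. Over all real $(x,y)$, the sum of the first two terms has maximum $\omega_j$, attained in $\{0,\pi\}^2$. Moving to the nearest grid point changes each cosine by less than $0.0005$, and so costs at most $0.002\,\omega_j$. Taylor's theorem supplies the quadratic error. ∎

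### C.3 The surrogate on a typical batch

Put
$$y_{z,a}=W_{z,a}-\frac1{2|\mathcal Z|},\qquad Y_j=\sum_{z\in\mathcal Z_j,\,a}|y_{z,a}|,\qquad m_j=\frac1d+Y_j.$$
The fraction of the batch in group $j$ is at most $2m_j$. Since $\Delta_z$ sums to zero over a group, the unclipped version of $\widetilde F_j$ is
$$U_j(u)=\sum_{z\in\mathcal Z_j,\,a}(1-a\widehat w)\,y_{z,a}\Delta_z(u)=\chi_ju_0+\xi_j\,\alpha u_j+O\big(Y_j(u_0^2+u_j^2)\big). \tag{10}$$
This expansion defines $\chi_j$ and $\xi_j$. We also have $|U_j(u)|+|\chi_ju_0|\le CY_j(|u_0|+|u_j|)$. Let $\chi=\sum_j\chi_j$ and $X=\sum_j|\xi_j|\le2\sum_jY_j$.

Call group $j$ *balanced* if $Y_j\le c_1/d$. For a sufficiently small absolute constant $c_1$, a balanced group satisfies the following at every reduced $u$:
$$D_j(u)\ge1.05\delta'\ \Longrightarrow\ \widetilde F_j(u)+|\chi_ju_0|\le-cD_j(u)/d, \tag{11}$$
$$D_j(u)<1.05\delta'\ \Longrightarrow\ |u_0|\le1.1\delta'\ \text{ and }\ \widetilde F_j(u)-\chi_ju_0\le|\xi_j|(1.1\delta'-u_0)+CY_j\delta^2. \tag{12}$$

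To see (11), note that the cell attaining $D_j$ has weight $\sum_a(1-a\widehat w)W_{z,a}\ge1/(2|\mathcal Z|)$. It exceeds both of its caps by at least $D_j-1.011\delta'\ge0.03D_j$. For small $c_1$, the resulting loss dominates $|U_j|+|\chi_ju_0|\le Cc_1D_j/d$.

To see (12), apply Lemma 7. It gives $|u_0|+|u_j|\le C\delta$ and then $\omega_j\le1.1\delta'$. Now use $\widetilde F_j\le U_j$ and (10).

Let $\mathcal U$ be the set of unbalanced groups. Call the batch *regular* if $\sum_jY_j\le c_1/2$. Call it *typical* if
$$X\ge c_2\varepsilon,\qquad \sum_jY_j\le\frac\varepsilon{\sqrt\vartheta},\qquad |\chi|+\sum_{j\in\mathcal U}m_j\le\sqrt\vartheta\,\varepsilon,\qquad \sum_{j\in\mathcal U}m_j^2\le\frac{\vartheta^{3/2}\varepsilon^2}d. \tag{13}$$
Typical batches are regular, because $\varepsilon\le\vartheta$.

**Lemma 8.** For a suitable absolute constant $c_2>0$, the batch is typical with probability at least $1-C\sqrt\vartheta$. It is regular with probability at least $1-e^{-cB}$.

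*Proof.* Each $y_{z,a}$ is a centred binomial count, scaled by $O(1/B)$, with success probability at most $1/d$. Since $d\le B$, we get $\mathbb EY_j^4\le C/(dB)^2=C(\varepsilon/d)^4$. Thus $\mathbb E\sum_jY_j\le C\varepsilon$. Changing one draw changes this sum by $O(1/B)$, so McDiarmid's inequality gives the claim about regularity.

An unbalanced group has $m_j\le CdY_j^2$. Hence
$$\mathbb E\sum_{\mathcal U}m_j\le C\varepsilon^2,\qquad \mathbb E\sum_{\mathcal U}m_j^2\le C\varepsilon^4/d.$$
For each $a$, the sum $\sum_zy_{z,a}\partial_0f_z(\bar\theta)$ is an average of $B$ independent, bounded, centred variables. Therefore $\mathbb E|\chi|\le CB^{-1/2}\le C\vartheta\varepsilon$. Markov's inequality now gives the last three conditions in (13) with the stated probability.

For the first condition, let $\xi_j^0$ and $X^0$ be the values obtained by replacing $\widehat w$ with $0$. The variable $\xi_j^0$ is an average of $B$ independent centred terms. Each has variance at least $c/d$, because $\frac14(1+\cos x)^2\cos^2y$ has grid average $3/16$. Also $|\xi_j^0|\le Y_j$. Hölder's inequality gives
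$$\mathbb E|\xi_j^0|\ge\frac{(\mathbb E|\xi_j^0|^2)^{3/2}}{(\mathbb E|\xi_j^0|^4)^{1/2}}\ge\frac{c\varepsilon}d,$$
so $\mathbb EX^0\ge c\varepsilon$. The Efron–Stein inequality gives $\operatorname{Var}X^0\le C/B\le C\vartheta^2\varepsilon^2$.

Finally, $|X-X^0|\le|\widehat w|\sum_jY_j$ and $\mathbb E\widehat w^2\le C\vartheta^2$. Hence $\mathbb E|X-X^0|\le C\vartheta\varepsilon$. The inequalities of Chebyshev and Markov finish the proof. ∎

**Lemma 9 (High surrogate values require $u_0<0$).** There is an absolute constant $C_1$ such that the following hold.

(i) On a regular batch, $|u_0|\le C_1(\delta+\max\{-F(u),0\})$ for every reduced $u$.

(ii) On a typical batch, $F(u)\le1.65\,\delta X$ whenever $-50\delta\le u_0\le2C_1\delta$.

(iii) On a typical batch, some $v$ with all coordinates $O(\delta)$ has $F(v)\ge1.85\,\delta X$.

*Proof.* (i) We may assume $|u_0|>1.1\delta'$. By (12), every balanced group then falls under (11). By Lemma 7, each contributes at most $-c|u_0|/d$. At least half of the groups are balanced, and the others contribute at most $C\delta$ in total. With (9), this gives $F(u)\le C\delta-c|u_0|$.

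(ii) By periodicity we may take $u$ reduced. Here $u_0\ge-\delta'/2$. By (11) and (12), each balanced group has
$$\widetilde F_j(u)-\chi_ju_0\le1.6\delta'|\xi_j|+CY_j\delta^2.$$
Each unbalanced group has $\widetilde F_j(u)-\chi_ju_0\le Cm_j\delta$. Summing, and using (8), (9) and (13), gives $F(u)\le1.6\,\delta X+C\sqrt\vartheta\,\delta\varepsilon$. Now use $X\ge c_2\varepsilon$.

(iii) Take $v_0=-0.95\delta'$ and $\alpha v_j=1.9\delta'\operatorname{sign}\xi_j$. Then $\omega_j(v)=0.95\delta'$, so Lemma 7 gives $D_j(v)\le0.98\delta'$. No cap is reached, so $\widetilde F_j(v)=U_j(v)$ for every $j$. By (9), (10) and (13), $F(v)\ge1.9\,\delta X-C\sqrt\vartheta\,\delta\varepsilon$. ∎

### C.4 The dynamics

*Proof of Theorem 2.* **Step 1: the surrogate keeps its gains.** Condition on the batch. The learned critic satisfies
$$\mathbb E(w_{k+1}-\widehat w)^2\le(1-2\beta)\,\mathbb E(w_k-\widehat w)^2+4\beta^2.$$
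Summing and using (4) and (8) gives $\eta\sum_k\mathbb E\|e_k\|^2\le C\tau\nu\le C\vartheta\delta\varepsilon$. For exact values, $e_k=0$. In both cases $\eta\sqrt K\le\tau\nu$, so Lemma 5 applies to the whole epoch:
$$\Gamma:=\max_{k\le l\le K}\big(F(x_k)-F(x_l)\big)\quad\text{satisfies}\quad\mathbb E\Gamma\le C\vartheta\delta\varepsilon. \tag{14}$$

We have $F(x_k)\ge-\Gamma$. On a regular batch, Lemma 9(i) therefore puts $x_{k,0}$ within $C_1(\delta+\Gamma)$ of $2\pi\mathbb Z$. Individual steps have length $O(\eta)$. Hence, if $\Gamma\le\delta$, then $|x_{k,0}|\le2C_1\delta$ for all $k$.

**Step 2: the surrogate reaches a high value.** Fix a typical batch and take $v$ from Lemma 9(iii). Put $S_k=\|x_k-v\|^2$. Let $T$ be the first $k$ for which $|x_{k,0}|>2C_1\delta$ or $F(x_k)\ge1.75\,\delta X$, with $T=\infty$ if there is none.

For $k<T$ we refine (3) sample by sample. A sample in group $j$ depends only on coordinates $0$ and $j$. By smoothness, its linearization error is at most $C(\delta^2+|x_{k,j}-v_j|^2)$. By Lipschitz continuity, it is also at most $C(\delta+|x_{k,j}-v_j|)$. Use the first bound in balanced groups, where $m_j\le2/d$, and the second in the others. By (13) and Cauchy–Schwarz,
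$$\langle p(x_k),v-x_k\rangle\ge0.1\,\delta X-C\Big(\delta^2+\frac{S_k}d+\sqrt\vartheta\,\delta\varepsilon+\vartheta^{3/4}\varepsilon\sqrt{S_k/d}\Big).$$
By (8), $\delta^2\le\vartheta\delta\varepsilon$ and $1/d\le1/\tau_*$. Young's inequality gives
$$\vartheta^{3/4}\varepsilon\sqrt{S_k/d}\le\frac{S_k}{\tau_*}+\sqrt\vartheta\,\delta\varepsilon,\qquad \|e_k\|\sqrt{S_k}\le\frac{S_k}{\tau_*}+\tau_*\|e_k\|^2.$$
Consequently, for $k<T$,
$$\mathbb E_kS_{k+1}\le(1+C\eta/\tau_*)S_k-c\eta\delta\varepsilon+2\eta\tau_*\|e_k\|^2+C\eta^2.$$

Let $K_*=\lceil\tau_*/\eta\rceil\le K$. For $k<K_*$, the weights $(1+C\eta/\tau_*)^{-k-1}$ lie in $[c,1]$. Multiply by these weights, sum over $k<\min\{T,K_*\}$, and take expectations:
$$c\,\tau_*\delta\varepsilon\,\Pr(T\ge K_*)\le\|v\|^2+C\tau_*\vartheta\delta\varepsilon.$$
Since $\|v\|^2\le Cd\delta^2=C\tau_*\vartheta\delta\varepsilon$, we obtain $\Pr(T\ge K_*)\le C\vartheta$.

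**Step 3: the shared coordinate decreases.** By Lemma 8, (14) and Step 2, the following event has probability at least $1-C\sqrt\vartheta\ge0.99$: the batch is typical, $T<K_*$, and $\Gamma<0.1\,\delta X\le\delta$.

On this event, Step 1 rules out $|x_{k,0}|>2C_1\delta$. Hence $F(x_T)\ge1.75\,\delta X$, and so $F(x_K)>1.65\,\delta X$. Lemma 9(ii) forces $x_{K,0}<-50\delta$.

**Step 4: moments of the increment.** Let $I$ be the reduction of $x_{K,0}$ to $[-\pi,\pi]$. On a regular batch, $|I|\le C_1(\delta+\Gamma)$. On every batch, $|I|\le Q\tau$, and (2) gives $\tau e^{-cB}\le\vartheta\delta$. Thus $|I|\le C_1\delta+Z$ for some $Z\ge0$ with $\mathbb EZ\le C\vartheta\delta$.

Together with Step 3, this gives, for all starting parameters,
$$\mathbb EI\le-40\delta,\qquad \mathbb E|I|\le C\delta,\qquad \mathbb EI^2\le C_1\delta\,\mathbb E|I|+\pi\,\mathbb EZ\le\delta.$$

**Step 5: the iterates cannot stay near stationary points.** The periodic function $g(t)=\frac12\sin2t$ satisfies
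$$g(t+I)-g(t)\ge(2\cos^2t-1)I-I^2.$$
Apply this at $t=\theta_0^{(n)}$, take expectations and sum over $n<N$:
$$1\ge39N\delta-C\delta\sum_{n<N}\mathbb E\cos^2\theta_0^{(n)}.$$
For $N\ge1/\delta$, the average of $\mathbb E\cos^2\theta_0^{(n)}$ is therefore at least $c$. Finally,
$$\|\nabla J(\theta)\|=\alpha\vartheta\varepsilon|\cos\theta_0|\ge\tfrac12\alpha\vartheta^2\varrho\cos^2\theta_0.$$
Since $\vartheta$ is an absolute constant, the theorem follows. ∎

## D Consequences and the Logistic Example

*Proof of Corollary 3.* Theorem 2 gives the lower bound in (i). If $\Lambda\ge B$, the upper bound follows from $\|\nabla J\|\le Q$. Otherwise, apply Theorem 1(b) with $H=1$. As $N\to\infty$, the quantity $\mathcal E$ tends to a limit of at most $2\tau/B=2\delta\varrho$. Thus, by (2),
$$\limsup_N\mathcal G_N\le C\big(B^{-1/2}+\sqrt{\delta\varrho}+\varrho\big)\le C\varrho.$$

For (ii), use the instance with $\varrho=1$. At $\delta=1/B$ we have $\Lambda=B$, so Theorem 2 applies. For every $\delta$, Theorem 1(b) gives $\limsup_N\mathcal G_N\le C(B^{-1/2}+1/(\delta B))$. ∎

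*Proof of Proposition 4.* Define $t_*$ by $\varsigma(t_*)=0.8$, and put $N=\lceil4t_*/\delta\rceil+1$.

**Step 1: a good event.** Take $d$ so large that $NB/d\le0.001$ and, with probability at least $0.99$, no context $j\ge1$ is drawn twice in $N$ batches.

Sort the samples into four types, according to their reward and to whether their context is $0$. In an epoch that starts with $|\theta_0|\le t_*$, each type has probability at least $0.002$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ each type fills a fraction at least $0.001$ of every such batch among the first $N$.

Work on both events and fix such an epoch. Each sampled context $j\ge1$ starts with $\theta_j=0$, so all sampled contexts have success probability in $[0.2,0.8]$.

**Step 2: confinement.** Let $u$ be the current displacement. Whatever its reward, an unclipped sample pushes up the success logit of its context, with a weight between $\varsigma'/4$ and $4\varsigma'\le1$. It is clipped exactly when the logit increment exceeds a threshold. This threshold lies in $[\delta/2,C\delta]$, because the success probability must rise by between $0.2\delta$ and $0.8\delta$, to a value at most $0.96$.

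Each $u_j$ with $j\ge1$ is nondecreasing, and it grows only while $u_0+u_j\le C\delta$. The coordinate $u_0$ can decrease only while $-u_0\le C\delta$, and can increase only while $u_0\le C\delta$. Each coordinate moves by at most $\eta\le\delta$ per step. Hence all coordinates of $u$ stay $O(\delta)$, and every unclipped sample has weight at least $c$.

**Step 3: all samples become clipped.** If the sample from context $j\ge1$ is unclipped, the step raises $u_j$ by at least $c\eta/B$. This can happen at most $C\delta B/\eta$ times. Samples of the same type evolve identically. So at most $C\delta B/\eta$ steps have any unclipped sample outside context $0$.

In every other step with an unclipped sample, $u_0$ falls by at least $c\eta$. The total of all increases of $u_0$ is at most $\sum_{j\ge1}u_j\le C\delta B$. There are therefore at most $C\delta B/\eta$ of these steps as well.

Once every sample is clipped, the iterate stops. For $K\eta\ge C\delta B$ with $C$ large, the epoch thus ends with every sample clipped. The samples from context $0$ then give $u_0<-\delta/2$.

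**Step 4: the return.** Within $N$ epochs, $\theta_0$ falls below $-t_*$. Every context $j\ge1$ that has not been sampled then has success probability below $0.2$. Hence
$$J\le0.99\cdot0.2+0.01+NB/d\le0.21.\qquad ∎$$
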